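# Strategic Behavior under Nearly Aligned Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarino and Ziegler (2022) show that Rationality and Common Strong Belief in Rationality (RCSBR) permits new outcomes when each player reasons within her own type structure. We ask how close these structures must be for the new outcomes to disappear. Fix a finite dynamic game with perfect recall and strategy sets $S_j$, and let $N=\sum_j(|S_j|-1)$. If the structures contain the same beliefs up to order $N-2$, the possible nonempty predictions are exactly those of a common structure. For every $N\ge3$, order $N-3$ is insufficient in some two-player game. For almost all payoffs, we characterize the predictions at every order of agreement. Approximate agreement is no substitute: once the structures agree on first-order beliefs, requiring them also to be arbitrarily close, uniformly over all orders, excludes no nonempty prediction.

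## 1 Introduction

### 1.1 Motivation & Results

An analyst watches the following game. Ann either stays $Out$, which gives both players $1$, or enters and picks a row below. Bob learns only that she entered, and picks a column.

| | $L$ | $c_0$ | $c_2$ |
|---|---|---|---|
| $U$ | 2, 1 | 0, 0 | 0, 0 |
| $c_1$ | 0, 1 | 0, 2 | 2, 0 |

The analyst observes $(U,c_0)$. RCSBR in a shared context, that is, in one type structure, cannot explain this. Column $c_2$ is never optimal, so two rounds of reasoning exclude $c_1$. If the context makes $U$ consistent with RCSBR, Bob must then read entry as $U$ and answer $L$.

Guarino and Ziegler (2022), henceforth GZ, offer an explanation: the players have different contexts in mind. In Ann's, the convention is $(U,L)$. In Bob's, she is expected to stay out, and entry is a surprise that he attributes to $c_1$.

In GZ's taxonomy, contexts are either common or not. Yet exact coincidence of two sets of infinite belief hierarchies is a demanding assumption, and an analyst may only be confident that the contexts are similar. *How much must they differ for misalignment to matter?*

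Similarity has two natural meanings. The contexts may contain exactly the same beliefs up to some finite order, or approximately the same beliefs at all orders. In the game above, the contexts explaining $(U,c_0)$ can have identical first-order beliefs and be arbitrarily close at all orders. They cannot have identical second-order beliefs. Three results describe the general situation.

1. **Each order of agreement.** Predictions under agreement up to order $k$ come from a *fork*: $k$ shared rounds of best-reply reasoning, followed by one best-reply set for each player's context. The converse holds for almost all payoffs (Proposition 1).
2. **A sharp finite threshold.** In every finite game with perfect recall, agreement up to order $N-2$ leaves exactly the nonempty predictions of a common context. As a function of $N\ge3$, this bound cannot be lowered (Proposition 2).
3. **Size matters only at the first order.** Every nonempty prediction can be reproduced, keeping any given finite order of agreement, by contexts whose distance over all orders is at most twice the original first-order distance plus $\varepsilon$ (Proposition 3).

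An analyst who wants to exclude misaligned outcomes therefore needs only finitely many orders of agreement. In general, however, she cannot replace them by any positive tolerance on probabilities.

### 1.2 Related Literature

Battigalli and Siniscalchi (2002) introduce RCSBR, and Battigalli and Friedenberg (2012) characterize it across common contexts. Player-specific type structures are proposed by Brandenburger and Friedenberg (2010) and analyzed by GZ, whose common and non-common cases are the endpoints of our scale.

The closest technical antecedent is Brandenburger, Danieli, and Friedenberg (2021). They study finitely many orders of *reasoning* in one context, whereas we study unlimited reasoning with finitely many orders of *agreement* between contexts. The trunk of a fork is one of their best response sequences. Our regularity condition is a variant of their genericity condition, and we borrow the observation that a long sequence must stall at a best-reply set. Lemma 1 adapts to strong belief an invariance argument of Friedenberg and Keisler (2021) and De Vito (2022).

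Piermont and Zuazo-Garin (2021) show that arbitrarily high-order disagreement about *payoff states* can overturn forward-induction predictions. We hold payoffs fixed and obtain a finite threshold. More broadly, under payoff uncertainty, agreement to a high finite order need not preserve behavior (Rubinstein, 1989; Weinstein and Yildiz, 2007), while approximate agreement at all orders preserves it approximately (Monderer and Samet, 1989; Chen et al., 2010). For the range of behavior under misaligned contexts, the two notions exchange roles.

### 1.3 Synopsis

Section 2 recalls the framework, and Section 3 defines alignment and forks. Section 4 treats exact agreement, and Section 5 approximate agreement. Section 6 discusses the hypotheses. Proofs are in the Appendix.

## 2 Background Knowledge

### 2.1 Games & Beliefs

Throughout, $\Gamma$ is a finite dynamic game with perfect recall, no chance moves, and player set $I$, with $|I|\ge2$. Let $S_j$ be player $j$'s set of reduced strategies, and $S=\prod_jS_j$. For an information set $h$ of $j$, let $S_j(h)$ and $S_{-j}(h)$ be the strategies of $j$ and the profiles of her opponents that allow $h$. Her family $\mathcal H_j$ of conditioning events consists of $S_{-j}$ and these sets $S_{-j}(h)$.

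A *conditional probability system* (CPS) $\mu$ assigns to each $C\in\mathcal H_j$ a probability $\mu(\cdot|C)$ concentrated on $C$. It satisfies $\mu(A|C)=\mu(A|B)\mu(B|C)$ whenever $A\subseteq B\subseteq C$ and $B\in\mathcal H_j$. It *strongly believes* a nonempty $Q_{-j}$ if $\mu(Q_{-j}|C)=1$ for every $C$ that meets $Q_{-j}$.

A strategy is a *sequential best reply* to $\mu$ if, at each own information set $h$ that it allows, it maximizes expected payoff over $S_j(h)$ under $\mu(\cdot|S_{-j}(h))$. The nonempty set of such strategies is $\rho_j(\mu)$.

### 2.2 Solution Concepts

A list of nonempty product subsets of $S$ *sustains* $X_j\subseteq S_j$ if, for every $s_j\in X_j$, some CPS $\mu$ strongly believes $Q_{-j}$ for every $Q$ in the list and satisfies
$$s_j\in\rho_j(\mu)\subseteq X_j.$$
It does so *strictly* if one can always take $\rho_j(\mu)=\{s_j\}$. It sustains a product set if it sustains every factor. Being sustained is preserved by shortening the list and by taking unions of sets $X_j$.

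A nonempty product set $F$ is a *Full Strong Best-Reply Set* (FSBRS) if the list $(F)$ sustains $F$. A nonempty product set $M$ is a *misaligned FSBRS* if $(F)$ sustains $M$ for some FSBRS $F\supseteq M$. Write $\mathcal F$ and $\mathcal M$ for these families, and $\mathcal F_j$ and $\mathcal M_j$ for the families of their $j$-th factors.

### 2.3 Type Structures & Interactive Epistemology

A *type structure* $\mathcal T$ gives each player $j$ a nonempty compact metrizable type space $T_j$. Each $t\in T_j$ has a CPS $\beta_t$ on $S_{-j}\times T_{-j}$, continuous in $t$, with conditioning events $C\times T_{-j}$. We write $\beta_t(\cdot|C)$ for its components and $\mu_t$ for its marginal on $S_{-j}$. Type $t$ strongly believes an event $E$ if $E\ne\emptyset$ and $\beta_t(E|C)=1$ whenever $C\times T_{-j}$ meets $E$.

Set $R_j^0=S_j\times T_j$ and $R_j^1=\{(s_j,t):s_j\in\rho_j(\mu_t)\}$. For $m\ge1$, set
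$$R_j^{m+1}=\{(s_j,t)\in R_j^m:\ t\text{ strongly believes }R^m_{-j}\}.$$
RCSBR for player $j$ is $R_j^\infty=\bigcap_mR_j^m$. Let $P_j^m$ be the projection of $R_j^m$ on $S_j$. The sets $R_j^m$ are compact, so $P^m=P^\infty$ for all large $m$.

The *level* $\ell(t)$ is the least $m\ge1$ such that $t$ does not strongly believe $R^m_{-j}$, and is $\infty$ if there is none. Thus
$$R_j^m=\{(s_j,t):s_j\in\rho_j(\mu_t),\ \ell(t)\ge m\},\qquad 1\le m\le\infty. \tag{1}$$

Let $\pi^m(t)$ denote the first $m$ orders of $t$'s beliefs (Battigalli and Siniscalchi, 1999). Formally, $\pi^0$ is constant, and $\pi^{m+1}(t)$ lists, for each $C$, the image of $\beta_t(\cdot|C)$ under $(s_{-j},t_{-j})\mapsto(s_{-j},\pi^m(t_{-j}))$. The map $\pi^m$ is continuous, with values in a compact metrizable space $B_j^m$ that does not depend on $\mathcal T$. Truncation recovers $\pi^m$ from $\pi^{m+1}$.

### 2.4 Separating Type Structures

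A *profile* $\mathfrak T$ assigns to each player $i$ a type structure $\mathcal T^i$, her context, and a nonempty Borel set $T_i^\heartsuit\subseteq T_i^i$ of *real* types. Her other types are *imaginary*. The profile is *degenerate* if $T_i^\heartsuit=T_i^i$ for all $i$, and *common* if all the $\mathcal T^i$ coincide. Its *prediction* is
$$\prod_{i\in I}\operatorname{proj}_{S_i}\big(R_i^\infty(\mathcal T^i)\cap(S_i\times T_i^\heartsuit)\big).$$
We consider only nonempty predictions, for which every $P^\infty(\mathcal T^i)$ is nonempty.

GZ identify types with hierarchies. Our finite constructions may give one hierarchy several names. By Lemma 1, merging these names changes no prediction.

**Theorem 1 (GZ, Propositions 1 and 2).** *The predictions of arbitrary profiles are the products of members of the families $\mathcal M_j$. Those of degenerate profiles are the products of members of the families $\mathcal F_j$. Those of common profiles form $\mathcal M$, and those of common degenerate profiles form $\mathcal F$. Finite structures suffice in each case.*

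## 3 Derived Objects

### 3.1 Degrees of Alignment

**Definition 1.** A profile is *$k$-aligned* if $\pi^k(T_j^i)=\pi^k(T_j^l)$ for all $i,l,j\in I$.

The players thus agree on which beliefs of order at most $k$ are conceivable. They need not agree on which are actually held. Every profile is $0$-aligned. By compactness, contexts that are $k$-aligned for all $k$ contain the same hierarchies.

To measure approximate agreement, set $d^0=0$. Give $S_{-j}\times B^m_{-j}$ the maximum of the discrete metric and the metrics $d^m$. Let $d^{m+1}$ be the resulting Prokhorov distance, maximized over conditioning events. In particular, $d^1$ is the largest total variation distance between corresponding first-order conditional beliefs. Set
$$d^\infty(t,t')=\sup_m d^m(\pi^m(t),\pi^m(t')).$$
This is the analogue for CPSs of the uniform weak metric of Chen et al. (2010).

**Definition 2.** For $m\in\{1,\infty\}$, $D^m(\mathfrak T)$ is the largest Hausdorff $d^m$-distance between $T_j^i$ and $T_j^l$, over $i,l,j\in I$.

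### 3.2 Forks

**Definition 3.** A *$k$-fork* consists of nonempty product sets
$$S=Q^0\supseteq Q^1\supseteq\dots\supseteq Q^k\quad\text{and}\quad F^i\subseteq Q^k\ \ (i\in I),$$
called its trunk and its branches, such that:

1. $(Q^0,\dots,Q^{m-1})$ sustains $Q^m$, for $1\le m\le k$;
2. $(Q^0,\dots,Q^k,F^i)$ sustains $F^i$, for every $i$.

It is *strict* if both conditions hold strictly. It *generates* a nonempty product set $M$ if, for every $i$, $M_i\subseteq F_i^i$ and $(Q^0,\dots,Q^k,F^i)$ sustains $M_i$.

Let $\mathcal M^k$ be the family of sets generated by $k$-forks. Let $\mathcal F^k$ be the subfamily of sets of the form $\prod_iF_i^i$. Every branch is an FSBRS, so $k=0$ gives the first two families in Theorem 1.

**Example (the games $\Gamma_k$).** Fix $k\ge0$ and actions $c_0,\dots,c_{k+1}$. Ann chooses $Out$, $U$, or an odd-numbered $c_n$. Unless she chooses $Out$, Bob chooses $L$ or an even-numbered $c_n$, with no further information. Payoffs are as follows.

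- $Out$ pays both players $1$, and $L$ always pays Bob $1$.
- $U$ pays Ann $2$ against $L$, and $0$ otherwise.
- $c_n$ pays its owner $2$ against $c_{n+1}$, and $0$ otherwise.

The opening game is $\Gamma_1$. Let $Q^m$ retain $Out$, $U$, $L$, and those $c_n$ with $n\le k+1-m$. Set
$$F^a=\{U\}\times\{L\},\qquad F^b=\{Out\}\times\{c_0\}.$$
Section A.3 verifies that this is a strict $k$-fork. It generates $\{(U,c_0)\}$.

## 4 Characterization

Call $\Gamma$ *regular* if every sequential best reply to a CPS is the unique sequential best reply to some CPS with the same conditional supports. Strong belief depends only on supports, so every fork in a regular game is strict.

**Proposition 1.** *Fix $\Gamma$ and $k\ge0$.*

1. *The prediction of a $k$-aligned profile belongs to $\mathcal M^k$, and to $\mathcal F^k$ if the profile is degenerate.*
2. *Every set $M$ generated by a strict $k$-fork is the prediction of a finite $k$-aligned profile. The profile can be taken degenerate if $M=\prod_iF_i^i$.*
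3. *On every game tree, Lebesgue-almost all terminal payoffs give a regular game. In a regular game, the predictions of $k$-aligned profiles are exactly $\mathcal M^k$, and those of degenerate ones are exactly $\mathcal F^k$.*

The families $\mathcal M^k$ decrease with $k$. The next result bounds the order at which they reach $\mathcal M$, and needs no regularity.

**Proposition 2.** *Let $N=\sum_{j\in I}(|S_j|-1)$.*

1. *If $k\ge\max\{N-2,0\}$, the predictions of $k$-aligned profiles are exactly $\mathcal M$. In particular, every predicted strategy profile is consistent with RCSBR in a single type structure.*
2. *For every $N\ge3$, the two-player game $\Gamma_{N-3}$ has this value of $N$. It admits a finite, degenerate, $(N-3)$-aligned profile that predicts a single outcome, and no FSBRS reaches that outcome. This remains true if each terminal payoff is perturbed by less than $1/2$.*

The reason for Part 1 is that each shared round either removes a strategy or exhibits an FSBRS containing all the branches. Part 2 spends exactly one strategy per round. Bob's explanation for entry, $c_1$, survives just as long as the contexts agree.

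## 5 Order vs. Size of Misalignment

One might expect a small value of $D^\infty$ to make up for missing orders of agreement. The next result shows that it cannot.

**Proposition 3.** *Fix $\Gamma$, $k\ge0$, $\varepsilon>0$, and a $k$-aligned profile $\mathfrak T$ with nonempty prediction. There is a finite $k$-aligned profile $\mathfrak U$ with the same prediction, degenerate if $\mathfrak T$ is, such that*
$$D^\infty(\mathfrak U)\le2D^1(\mathfrak T)+\varepsilon.$$
*Its structures can be given the same type sets, with each type's conditional beliefs differing across structures by at most this bound in total variation.*

If $k\ge1$, then $D^1(\mathfrak T)=0$. Combining this with Proposition 2 gives the following.

**Corollary.** *For every $k\ge1$ and $\varepsilon>0$, the outcome $(U,c_0)$ of $\Gamma_k$ is predicted by a finite, degenerate, $k$-aligned profile with $D^\infty\le\varepsilon$. No $(k+1)$-aligned profile predicts it.*

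The construction puts into each context a slightly altered copy of every type from the other contexts. With small probability, the copy uses the beliefs of a native type. Because strong belief requires probability one, the copy passes no test that the native type fails. It therefore offers no new way to rationalize a move.

The first-order term in the bound is needed.

**Example (GZ's centipede).** Ann chooses $Out$ or $In$, then Bob chooses $Stop$ or $Go$, then Ann chooses $Down$ or $Across$. Both players receive $2$ after $Out$, $1$ after $Stop$, $0$ after $Down$, and $3$ after $Across$. Here $N=3$, so first-order agreement already excludes GZ's prediction $(In\text{-}Across,Stop)$.

That prediction in fact requires $D^1\ge1/2$. In any structure, $In\text{-}Across\in P_a^1$ implies $P_b^2\subseteq\{Go\}$. Hence Ann's context contains a type of hers that is initially certain of $Go$. In Bob's context, $In\text{-}Across\notin P_a^1$, so every type of Ann gives $Go$ initial probability below $1/2$.

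## 6 Discussion

### 6.1 On Imaginary Types

Proposition 2 concerns the range of predictions. It does not say that the contexts prescribe the same play. Consider a static pure coordination game with actions $A$ and $B$. The constant trunk $S$, with branches $\{(A,A)\}$ and $\{(B,B)\}$, is a strict $k$-fork for every $k$. So degenerate $k$-aligned profiles predict $\{(A,B)\}\in\mathcal M\setminus\mathcal F$. Disagreement beyond the threshold can thus imitate imaginary types in a common context, and by Proposition 2 it can do nothing more.

### 6.2 On Regularity

Strictness cannot be dropped from Proposition 1(2). Change $\Gamma_1$ so that $L$ always pays Bob $2$. Then
$$Q^1=S_a\times\{L,c_0\},\qquad F^a=\{(U,L)\},\qquad F^b=\{Out\}\times\{L,c_0\}$$
form a $1$-fork generating $\{U\}\times\{L,c_0\}$.

Suppose a $1$-aligned profile predicted this set. In every structure, $c_2\notin P_b^1$ and $c_1\notin P_a^2$, so $U\in P_a^2$ implies $c_0\notin P_b^3$. Ann's context therefore has a type certain of $L$, and hence so does Bob's. Since $L$ is rational for every type, $U\in P_a^2$ in Bob's context as well. This excludes $c_0$, a contradiction.

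For non-regular games and $0<k<N-2$, Proposition 1 thus gives inner and outer bounds only.

### 6.3 On What Must Be Agreed Upon

Agreement on numerical probabilities is more than Proposition 2(1) needs. The proof of Lemma 3 uses alignment only through finite descriptions $\chi^k$. With the coarsest partition into cells, these record a type's best replies, its first-order supports, and, recursively, which descriptions receive positive probability with each strategy. If contexts contain the same depth-$k$ descriptions, that proof yields a $k$-aligned profile with the same prediction. So this qualitative agreement suffices. By contrast, the perturbation in Proposition 3 works by making null events possible.

## Appendix A: Proofs

### A.1 Preliminaries

Given finite type sets, a CPS $\mu_t$ and a kernel $\kappa_t:S_{-j}\to\Delta(T_{-j})$ define
$$\beta_t(s_{-j},t_{-j}|C)=\mu_t(s_{-j}|C)\,\kappa_t(t_{-j}|s_{-j}).$$
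This is a CPS, since it inherits the chain rule from $\mu_t$. A finite structure whose types all have this form is *simple*.

We recall the construction behind the existence claims in Theorem 1. Suppose $F\in\mathcal F$ and $(F)$ sustains $M\subseteq F$. Take $T_j=F_j$. Give type $s_j$ a CPS sustaining it within $M_j$ if $s_j\in M_j$, and within $F_j$ otherwise. Let all kernels send each $s_{-j}\in F_{-j}$ to the type profile of the same name. Inductively, $P^m=F$ and $R^m$ contains the diagonal for all $m\ge1$, and every type has infinite level. Declaring the types in $M_j$ real gives the prediction $M$.

**Lemma 1.** *Suppose $\pi^k(T_j)=\pi^k(T'_j)$ for all $j$. For $m\le k$, there are closed sets $E_j^m\subseteq S_j\times B_j^m$ such that, in both $\mathcal T$ and $\mathcal T'$,*
$$(s_j,t)\in R_j^m\iff(s_j,\pi^m(t))\in E_j^m.$$
*Consequently, $P^m(\mathcal T)=P^m(\mathcal T')$ for $m\le k$.*

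*Proof.* At each $m$, the second assertion follows from the first because $\pi^m(T_j)=\pi^m(T_j')$. The first is immediate for $m=0,1$. Assume it for some $m$ with $1\le m<k$.

If the common set $P^m_{-j}$ is empty, take $E_j^{m+1}=\emptyset$. Otherwise, take the pairs $(s_j,b)$ whose truncation lies in $E_j^m$ and such that $b$ gives $E^m_{-j}$ probability one at every $C$ meeting $P^m_{-j}$. This set is closed, and its preimage is $R_j^{m+1}$ in both structures. ∎

**Lemma 2.** *Let a fork generate $M$. Suppose that, for some $j$, the set $\bigcup_iF_p^i$ is a singleton for every $p\ne j$. Then $M\in\mathcal M$. If $M=\prod_iF_i^i$, then $M\in\mathcal F$.*

*Proof.* We have $M_p=F_p^j$ for $p\ne j$, and $M_j\subseteq F_j^j$. The list $(F^j)$ sustains each of these sets, and $F^j\in\mathcal F$. In the last case, $M=F^j$. ∎

### A.2 Proof of Proposition 1

**Part 1.** For $m\le k$, let $Q^m=P^m(\mathcal T^i)$, which is independent of $i$ by Lemma 1. Let $F^i=P^\infty(\mathcal T^i)$.

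Take $(s_j,t)\in R_j^m(\mathcal T^i)$ with $1\le m\le\infty$. By (1), $s_j\in\rho_j(\mu_t)\subseteq P_j^m$. Taking marginals, $\mu_t$ strongly believes $P^n_{-j}$ for all $n<m$. If $m=\infty$, these sets include $F^i_{-j}$. This proves both fork conditions.

If $t$ is a real type of $i$ with infinite level, all of $\rho_i(\mu_t)$ lies in the $i$-th factor of the prediction. So the fork generates the prediction. For a degenerate profile, that factor is $F_i^i$.

**Part 2.** For $k=0$, use Theorem 1. Let $k\ge1$. If at most one player $p$ has $|Q_p^1|\ge2$, use Lemma 2 and Theorem 1. We may therefore assume that every player has an opponent $p$ with $|Q_p^1|\ge2$.

Let $r(s_j)=\max\{m\le k:s_j\in Q_j^m\}$. Strictness supplies the following CPSs, each with $s_j$ as its unique sequential best reply:

- if $r(s_j)\ge1$, a CPS $\mu_{s_j}$ that strongly believes $Q^m_{-j}$ for all $m<r(s_j)$;
- if $s_j\in F_j^l$, a CPS $\mu^l_{s_j}$ that strongly believes $Q^0_{-j},\dots,Q^k_{-j}$ and $F^l_{-j}$.

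*Types.* In $\mathcal T^i$, player $j$ has the following types. We call the last argument of a type its *index*.

| Type | Range | First-order CPS |
|---|---|---|
| $x(s_j,m)$ | $1\le m\le r(s_j)$ | $\mu_{s_j}$ |
| $y(s_j,l,m)$ | $l\in I,\ s_j\in F_j^l,\ 1\le m\le k$ | $\mu^l_{s_j}$ |
| $y(s_j,i,\infty)$ | $s_j\in F_j^i$ | $\mu^i_{s_j}$ |

For each $s_j\in S_j$, fix $s_j'\in Q_j^1$, independently of $i$ and with $s_j'\ne s_j$ if possible. The symbols $x(s_j,0)$ and $y(s_j,l,0)$ both stand for the type $x(s_j',1)$.

*Beliefs.* Kernels are deterministic and act separately on each opponent $p$.

- Type $x(s_j,m)$ sends $s_p$ to $x(s_p,\min\{m-1,r(s_p)\})$.
- Type $y(s_j,l,m)$ sends $s_p$ to $y(s_p,l,m-1)$ if $s_p\in F_p^l$, and to $x(s_p,r(s_p))$ otherwise. Here $\infty-1=\infty$.

*Alignment.* The finite-index types form the same structure in every $\mathcal T^i$. Induction on $m$ gives
$$\pi^m(y(s_j,i,\infty))=\pi^m(y(s_j,i,m)),\qquad0\le m\le k.$$
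Indeed, for $m\ge1$ the two types have the same first-order CPS, and their kernels send each strategy to types with the same $\pi^{m-1}$. Taking $m=k$ shows that the profile is $k$-aligned.

*Levels.* We claim that, for finite $m\ge1$, $R_j^m$ consists of the types of index at least $m$, each paired with its unique best reply. The claim at $m$ implies $P^m=Q^m$ if $m\le k$, and $P^m=F^i$ if $m>k$. It holds at $m=1$. Assume it at $m$.

A type of index greater than $m$ has a first-order CPS that strongly believes $P^m_{-j}$. Its kernel sends each $s_p\in P_p^m$ to a type of index at least $m$ whose best reply is $s_p$. It therefore strongly believes $R^m_{-j}$.

For a type of index exactly $m$, choose an opponent $p$ with $|Q_p^1|\ge2$. Its initial belief pairs each $s_p$ in its support either with a type of index below $m$, or with $x(s_p,0)$, for which $s_p$ is not a best reply. For a $y$-type, this uses its initial certainty of $F^l_{-j}$. No such pair lies in $R_p^m$, so the type does not strongly believe $R^m_{-j}$. This proves the claim.

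Declare $y(s_i,i,\infty)$ real for $s_i\in M_i$. The prediction is then $M$. If $M=\prod_iF_i^i$, declaring all types in $T_i^i$ real gives the same prediction.

**Part 3.** Fix $j$, $s_j$, and a pattern of conditional supports. Let $A$ be the set of terminal payoff vectors of $j$ for which $s_j\in\rho_j(\mu)$ for some CPS $\mu$ with this pattern. Define $A'$ in the same way, requiring $\rho_j(\mu)=\{s_j\}$. Both sets are semialgebraic, hence measurable.

Let $v$ be the indicator of the terminal histories allowed by $s_j$. Suppose $s_j\in\rho_j(\mu)$ under payoffs $u$, and consider $u+\theta v$ with $\theta>0$. Strategy $s_j$ always receives the bonus, so it remains a sequential best reply. Any other reduced strategy differs from $s_j$ at an own information set that both allow. Conditional on that set it never receives the bonus, so it is strictly worse there.

Thus $u\in A$ implies $u+\theta v\in A'$ for all $\theta>0$. Each line parallel to $v$ therefore meets $A\setminus A'$ at most once, and Fubini's theorem shows that $A\setminus A'$ is null. There are finitely many choices of $j$, $s_j$, and pattern, so almost all games are regular. The remaining assertion follows from Parts 1 and 2. ∎

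### A.3 Proof of Proposition 2

**Part 1.** Common profiles are $k$-aligned, so every member of $\mathcal M$ occurs by Theorem 1.

Conversely, let $M$ be the prediction of a $k$-aligned profile. By Proposition 1, some $k$-fork generates it. Set $Q_j^{k+1}=\bigcup_iF_j^i$. Then $M\subseteq Q^{k+1}\subseteq Q^k$, and $(Q^0,\dots,Q^k)$ sustains $Q^{k+1}$.

If $Q^m=Q^{m+1}$ for some $m\le k$, the list $(Q^m)$ sustains both $Q^m$ and $M$. Hence $M\in\mathcal M$. Otherwise all $k+1$ inclusions are strict, and
$$\sum_j(|Q_j^{k+1}|-1)\le N-(k+1)\le1.$$
Lemma 2 then gives $M\in\mathcal M$.

**Part 2.** The game $\Gamma_k$ has $k+5$ strategies in total, so $N=k+3$.

We check that the sets in Section 3.2 form a strict fork. Certainty of $c_0$, $L$, $U$, and $c_{n+1}$ makes $Out$, $U$, $L$, and $c_n$, respectively, the unique sequential best reply. If $c_n$ is retained in $Q^m$ with $m\ge1$, then $c_{n+1}$ is retained in $Q^{m-1}$. These beliefs therefore strictly sustain the trunk, the branch $F^a$, and Ann's factor of $F^b$.

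For Bob's factor of $F^b$, use the CPS that is initially certain of $Out$ and, after entry, certain of $c_1$. Its unique sequential best reply is $c_0$. It strongly believes $\{Out\}$. It also strongly believes every $Q_a^m$ with $m\le k$, since these sets contain $Out$ and $c_1$. Proposition 1(2) now gives a finite, degenerate, $k$-aligned profile predicting $\{(U,c_0)\}$.

Only the profile $(U,c_0)$ reaches that terminal history. Suppose it belongs to an FSBRS $F$, and take the largest $n$ such that $c_n$ appears in $F$. The CPS sustaining $c_n$ is concentrated on the opponent's factor of $F$ when its owner moves. For Bob, this is because $U\in F_a$ makes entry compatible with $F_a$. Hence $c_n$ yields $0$ while $Out$ or $L$ yields $1$, a contradiction.

Every payoff comparison used has a margin of at least $1$, so all survive perturbations smaller than $1/2$. ∎

### A.4 Proof of Proposition 3

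We first make all contexts finite without disturbing their alignment.

**Lemma 3.** *For every $k$-aligned profile $\mathfrak T$ with nonempty prediction and every $\eta>0$, some $k$-aligned profile of simple structures has the same prediction and satisfies $D^1\le D^1(\mathfrak T)+\eta$. It can be taken degenerate if $\mathfrak T$ is.*

*Proof.* **Descriptions.** Partition each player's CPSs into finitely many Borel cells of $d^1$-diameter at most $\eta/2$, on each of which the best-reply set and all conditional supports are constant. Choose one CPS in each cell. Let $\bar\mu_t$ be the chosen CPS in the cell of $\mu_t$.

For a type $t$ of $j$ and $s\in S_{-j}$, define a finite measure on $T_{-j}$ by
$$\sigma_{t,s}(E)=\sum_{C\in\mathcal H_j}\beta_t(\{s\}\times E|C).$$
Let $\chi^0$ be constant. Let $A^m_{t,s}$ be the set of values of $\chi^m(t_{-j})$ that have positive $\sigma_{t,s}$-measure, and set
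$$\chi^{m+1}(t)=\big(\chi^m(t),\ \bar\mu_t,\ (A^m_{t,s})_{s\in S_{-j}}\big).$$
Inductively, $\chi^m$ is a finite-valued Borel function of $\pi^m$, the same function in all structures. Therefore $\chi^k(T_j^i)$ is independent of $i$.

**Construction.** Fix $i$ and choose $n\ge1$ with $P^n=P^\infty$ in $\mathcal T^i$. Let $\bar\ell(t)=\min\{\ell(t),n\}$ if $\ell(t)$ is finite, and $\bar\ell(t)=\infty$ otherwise. The new types are the finitely many labels
$$\lambda(t)=(\chi^k(t),\bar\mu_t,\bar\ell(t)).$$
For each label $z$, choose a representative $t$ with $\lambda(t)=z$, and give $z$ the first-order CPS $\bar\mu_t$.

If $\sigma_{t,s}=0$, choose $\kappa_z(\cdot|s)$ arbitrarily. Otherwise define it by successive draws. For $m=0,\dots,k$, draw $a^m$ uniformly from the members of $A^m_{t,s}$ consistent with the earlier draws. Then draw uniformly from the label profiles that have positive $\sigma_{t,s}$-measure and description $a^k$.

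Each draw refines a finite partition, so it has at least one candidate. The support of $\kappa_z(\cdot|s)$ is exactly the set of label profiles of positive $\sigma_{t,s}$-measure.

**Alignment.** For $m\le k$, $\pi^m(z)$ is a function of $\chi^m(t)$ that does not depend on $i$. This is clear for $m=0$. If it holds at $m<k$, then $\pi^{m+1}(z)$ is determined by $\bar\mu_t$ and the laws of the draws $a^m$. These laws depend only on $A^0_{t,s},\dots,A^m_{t,s}$, all of which are recorded in $\chi^{m+1}(t)$.

Hence the new profile is $k$-aligned. Each set of first-order beliefs has moved by at most $\eta/2$ in Hausdorff distance, which gives the bound on $D^1$.

**Predictions.** For $m\in\{1,\dots,n,\infty\}$, let $G_j^m=\{(s_j,\lambda(t)):(s_j,t)\in R_j^m\}$. By (1), $R_j^m$ is exactly the preimage of $G_j^m$, and both project onto $P_j^m$. For a label $z$ with representative $t$, we claim that
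$$t\text{ strongly believes }R^m_{-j}\iff z\text{ strongly believes }G^m_{-j}. \tag{2}$$

Suppose the left side fails at $C$. Then some pair of a strategy profile and a label profile outside $G^m_{-j}$ has positive probability under $t$ at $C$. It also has positive probability under $z$ at $C$, so the right side fails.

Suppose the left side holds. Let $C$ meet $P^m_{-j}$, and let $\bar\mu_t(s|C)>0$. Then $s\in P^m_{-j}$. Every conditioning event containing $s$ thus meets $P^m_{-j}$, and $t$ gives $R^m_{-j}$ probability one there. So $\sigma_{t,s}$ is concentrated on the section of $R^m_{-j}$ at $s$. Consequently $\kappa_z(\cdot|s)$ is concentrated on the section of $G^m_{-j}$ at $s$. This proves (2).

Write $\tilde R^m$ for the events in the new structure. We have $\tilde R^1=G^1$, and (2) gives $\tilde R^m=G^m$ for $m\le n$. For $m\ge n$, we show by induction that
$$G^\infty\subseteq\tilde R^m\subseteq G^n.$$
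An original type of infinite level strongly believes $R^\infty_{-j}$, by countable additivity. By (2), the labels appearing in $G^\infty_j$ strongly believe $G^\infty_{-j}$. They therefore strongly believe $\tilde R^m_{-j}$, which by the induction hypothesis is a superset with the same projection $P^\infty_{-j}$. This completes the induction.

So the labels of infinite-level types have infinite level, and $P^\infty$ is unchanged. If $\mathfrak T$ is degenerate, declare all labels of player $i$ real. Otherwise, declare real the labels of her real types of infinite level. The prediction is preserved in both cases. ∎

*Proof of Proposition 3.* Let $\eta=\min\{\varepsilon,1\}/3$. Apply Lemma 3, and write $\mathcal T^i$ for the resulting simple structures. Their first-order distance is some $\delta\le D^1(\mathfrak T)+\eta$.

**Construction.** Let $X_j$ be the disjoint union of the sets $T_j^l$, $l\in I$. For each $i$, choose maps $\phi^i:X_j\to T_j^i$ that are the identity on $T_j^i$ and satisfy
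$$\pi^k(\phi^it)=\pi^k(t),\qquad d^1(\mu_{\phi^it},\mu_t)\le\delta.$$
For $k=0$, only the second condition binds, and the definition of $\delta$ allows it. For $k\ge1$, alignment allows the first, which implies the second.

Let $\mathcal U^i$ have type sets $X_j$. In it, give $t$ the first-order CPS $\mu_{\phi^it}$ and the kernel
$$(1-\eta)\kappa_t+\eta\,\kappa_{\phi^it}.$$
Types from $\mathcal T^i$ keep their beliefs.

**Alignment.** If $k\ge1$, the new belief of $t$ is $(1-\eta)\beta_t+\eta\beta_{\phi^it}$. The types $t$ and $\phi^it$ originally agree up to order $k$. By induction on $m\le k$, every type therefore keeps its original $\pi^m$. So the structures $\mathcal U^i$ are $k$-aligned.

**Predictions.** We prove the following for all $m\ge1$ and all $j$:

- (a) $R_j^m(\mathcal T^i)\subseteq R_j^m(\mathcal U^i)$;
- (b) $(s_j,t)\in R_j^m(\mathcal U^i)$ implies $(s_j,\phi^it)\in R_j^m(\mathcal T^i)$.

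Both hold at $m=1$. If they hold at $m$, the two versions of $R^m$ have the same strategy projections and coincide on the types of $\mathcal T^i$. Strong belief in them is thus tested at the same conditioning events. Since the types of $\mathcal T^i$ keep their beliefs, (a) follows at $m+1$.

At every $C$, the new belief of $t$ is at least $\eta\beta_{\phi^it}(\cdot|C)$. Any event to which it gives probability one therefore has probability one for $\phi^it$. This gives (b) at $m+1$.

Hence $P^\infty$ is unchanged, and so is RCSBR for the types of $\mathcal T^i$. In the degenerate case, declare all of $X_i$ real. Otherwise keep the same real types. The prediction is preserved.

**Distance.** Compare the beliefs of the same type $t$ in $\mathcal U^i$ and $\mathcal U^l$. In total variation, its first-order conditional beliefs differ by at most $2\delta$, and its kernels by at most $\eta$. Its conditional beliefs on $S_{-j}\times X_{-j}$ thus differ by at most
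$$e=2\delta+\eta\le2D^1(\mathfrak T)+\varepsilon.$$
Suppose the two order-$m$ hierarchies of every type are within $e$, as is true for $m=0$. At each $C$, couple the two beliefs of $t$ so that they select the same strategies and types with probability at least $1-e$. On that event, the induced order-$m$ hierarchies are within $e$. The Prokhorov distance at order $m+1$ is therefore at most $e$. By induction, $D^\infty(\mathfrak U)\le e$. ∎
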